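\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\sP}{\mathsf P}
\newcommand{\sS}{\mathsf S}
\newcommand{\sI}{\mathsf I}
\newcommand{\sK}{\mathsf K}

\begin{document}
\title{CoNet-GIANT revisited: The exact order of the linear rate under compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Newton steps are affine invariant, whereas compression errors are controlled only in the Euclidean norm. This article determines what this mismatch costs in CoNet-GIANT, the compressed Newton-type distributed algorithm of Das and Dey. Let $\kappa$ be the condition number, $\chi\le\kappa$ the relative spread of the local Hessians, $\sigma$ the spectral gap of a symmetric weight matrix, and $\delta$ the compression parameter. With the best constant hyper-parameters, the worst-case number of iterations per digit of accuracy is of exact order
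\[
\frac{\chi^2}{\delta\sigma}\Big(1+\frac{(1-\delta)\sigma\kappa}{\chi}\Big)^{\theta},
\]
where $\theta=1/2$ for contractive compressors and $\theta=2/5$ for unbiased ones. The upper bound is global, and the lower bound covers every choice of the four hyper-parameters. Without any similarity of the Hessians, the known guarantee improves from order $\kappa^4/(\delta\sigma^2)$ or more to $\kappa^2/(\delta\sigma)$. With similar Hessians and unbiased compression, the dependence on $\kappa$ is $\kappa^{2/5}$, below the $\sqrt\kappa$ of accelerated gradient methods.
\end{abstract}

\section{Introduction}\label{sec:intro}
Agents that solve an optimization problem over a network can save communication by shortening their messages or by sending fewer of them. Innovation compression achieves the former and retains linear convergence, as in LEAD \cite{LEAD}, C-GT \cite{CGT} and COLD \cite{COLD}. Local Hessians can achieve the latter, as in GIANT \cite{GIANT} and its fully distributed version Network-GIANT \cite{NetGIANT}, which is built on gradient tracking \cite{QuLi}. Das and Dey \cite{DD} combined the two ideas in CoNet-GIANT. Unlike the methods of \cite{LZSL,FedNL}, it never transmits Hessians.

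The convergence theorem of \cite{DD} gives a linear rate under implicit step-size conditions. These certify no fewer than order $\kappa^4$ iterations per digit (see \S\ref{sec:comp}), so they do not explain the observed advantage over first-order methods. For the uncompressed algorithm, Das, Schenato and Dey \cite{DSD} have since proved global convergence for step-sizes of order $\sigma^2/\kappa^{7/2}$, and a better asymptotic rate when the harmonic and arithmetic means of the Hessians are close. Exact worst-case rates have been studied for uncompressed first-order gradient tracking \cite{TCX}. We know of no published lower bound for CoNet-GIANT.

We leave the algorithm unchanged and prove the following.
\begin{itemize}
\item[$\circ$] CoNet-GIANT converges globally at the rate $1-\eta/\chi$ under explicit conditions on the step-size $\eta$; see Lemma \ref{lem:key} and Theorem \ref{thm:upper}. The result covers the objective functions, connected networks and compressors of \cite{DD}, including nonsymmetric weights.
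\item[$\circ$] For symmetric weights, the resulting rate is the best that the algorithm can attain, up to an absolute constant and simultaneously in $\kappa$, $\chi$, $\sigma$ and $\delta$; see Theorem \ref{thm:exact}. In particular, compression brings back the condition number even when all agents have the same constant Hessian, with exponent exactly $1/2$ or $2/5$.
\item[$\circ$] Near the minimizer, only the spread of the Hessians at that point matters; see Corollary \ref{cor:local}.
\end{itemize}

Several tools are borrowed. Small-gain arguments in exponentially weighted norms were applied to gradient tracking in \cite{NOS}. Damped Newton steps are analyzed through function values in \cite{KSJ,DSD}, and the negative term of a descent inequality absorbs compression errors in \cite{EF21}. A consensus step-size independent of the spectral gap appears for compressed gossip in \cite[Theorem 1]{COLD}. Destabilizing perturbations \cite{ZDG} and mean-square small-gain conditions \cite{LS} are classical in robust control. What we add is the sharp evaluation, from above and from below, of the feedback loop between the two compressed channels.

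\subsection*{Organization}
The setting is fixed in \S\ref{sec:ps}. The algorithm and the results are in \S\ref{sec:algo}, and \S\ref{sec:comp} compares them with earlier guarantees. Appendix \ref{sec:proofs} contains the longer proofs.

\section{Problem formulation and notations}\label{sec:ps}
\subsubsection*{Notations}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. For $B\succ0$, let $\|u\|_B^2=u^\top Bu$ for $u\in\R^p$ and $\|Z\|_B=\|ZB^{1/2}\|$ for $Z\in\R^{n\times p}$. Put $J=\one\one^\top/n$ and $\Pi=I-J$. For a sequence $u$, put $\Delta u(t)=u(t+1)-u(t)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

\subsection{Problem description}
Each of $n$ agents holds a function $f_i:\R^p\to\R$ and exchanges messages with its neighbors in a graph. Together they seek
\[
x^*=\arg\min_{x\in\R^p}f(x),\qquad f=\frac1n\sum_{i=1}^nf_i .
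\]

\subsection{Standing assumptions}
\begin{assumption}[Weights]\label{as:W}
The weight matrix $W$ of the graph is nonnegative and doubly stochastic, and $\|W-J\|_2\le1-\sigma$ for some $\sigma\in(0,1]$.
\end{assumption}
Set $\beta=1$ if $W$ is symmetric, and $\beta=\sigma^{-1/2}$ otherwise.

\begin{assumption}[Local functions]\label{as:f}
Each $f_i$ is twice differentiable, and $\mu I\preceq\nabla^2f_i(x)\preceq LI$ for all $x$, where $\mu>0$.
\end{assumption}
Let $\kappa=L/\mu$. Throughout, $\chi\in[1,\kappa]$ is a number such that, for some matrix $\Gamma\succ0$,
\begin{equation}\label{eq:chi}
\Gamma\preceq\nabla^2f_i(x)\preceq\chi\Gamma\qquad\text{for all }i\text{ and }x.
\end{equation}
This is not an additional restriction, since $\Gamma=\mu I$ and $\chi=\kappa$ always qualify. Quadratics with a common Hessian have $\chi=1$, whatever the value of $\kappa$. The algorithm does not use $\Gamma$.

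\subsection{Compression operators}
\begin{definition}[\cite{CGT,DD}]\label{def:Q}
A random map $Q:\R^p\to\R^p$ is a \emph{general compressor} with parameters $C\ge0$, $r>0$ and $\delta\in(0,1]$ if, for all $v$,
\[
\E\|Q(v)-v\|^2\le C\|v\|^2,\qquad \E\|Q(v)/r-v\|^2\le(1-\delta)\|v\|^2 .
\]
It is \emph{contractive} if $r=1$ and $C=1-\delta$. It is \emph{unbiased} if $\E Q(v)=v$, and then we take $r=1+C$ and $\delta=1/(1+C)$.
\end{definition}
In the unbiased case the second inequality follows from the first. Every call of $Q$ uses fresh randomness, and $Q$ acts on matrices row by row.

\section{CoNet-GIANT and its analysis}\label{sec:algo}
\subsection{Key steps of CoNet-GIANT}
The rows of $Z_x=X$ and $Z_s=S$ are the decision variables $x_i$ and the gradient trackers $s_i$. The rows of $\nabla F(X)$ are the $\nabla f_i(x_i)$, and those of $P$ are the Newton directions
\[
p_i=B_i^{-1}s_i,\qquad B_i=\nabla^2f_i(x_i).
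\]
Each channel $j\in\{x,s\}$ has a memory $H_j$, an innovation $V_j=Z_j-H_j$ and a compression error $E_j=Q(V_j)-V_j$. The agents transmit $Q(V_j)$, from which their neighbors obtain $H_j+Q(V_j)=Z_j+E_j$. With $\Lambda=\gamma(I-W)$, Algorithm 1 of \cite{DD} reads
\begin{equation}\label{eq:alg}
\begin{aligned}
\Delta X&=-\Lambda(X+E_x)-\eta P,\\
\Delta S&=-\Lambda(S+E_s)+\Delta\nabla F(X),\\
\Delta H_j&=\alpha_jQ(V_j).
\end{aligned}
\end{equation}
The matrices $X(0),H_x(0),H_s(0)$ are arbitrary, and $S(0)=\nabla F(X(0))$. Since $J\Lambda=0$, we have $JS=J\nabla F(X)$ at all times. The hyper-parameters are $\eta>0$, $\gamma\in(0,1]$ and $\alpha_x,\alpha_s\in(0,1/r]$.

\subsection{Convergence analysis}
We collect the five errors considered in \cite{DD} (optimality, consensus, tracking and two compression errors) in
\[
\cE(t)=\E\Big[\|X(t)-\one x^{*\top}\|^2+\|V_x(t)\|^2+L^{-2}\big(\|\Pi S(t)\|^2+\|V_s(t)\|^2\big)\Big].
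\]
Put $\tau=r\delta\min\{\alpha_x,\alpha_s\}$, and read $1/0$ as $+\infty$. For a general compressor, our step-size condition is
\begin{equation}\tag{G}\label{eq:G}
\gamma\le\frac{c_0\tau}{1+\sqrt C},\qquad
\eta\le c_0\min\Big\{\frac{\gamma\sigma}{\beta\chi},\ \frac{\tau^2}{\beta^3C\kappa\gamma}\Big\}.
\end{equation}
For an unbiased compressor it may be replaced by
\begin{equation}\tag{U}\label{eq:U}
\alpha_x=\alpha_s=\delta,\qquad\gamma\le c_0\delta,\qquad
\eta\le c_0\min\Big\{\frac{\gamma\sigma}{\beta\chi},\ \frac{(\delta/\gamma)^{3/2}}{\beta^2C\kappa}\Big\}.
\end{equation}

For the upper bounds we normalize $\mu=1$ by dividing $f_i$, $S$ and $H_s$ by $\mu$. This replaces the compressor of the $s$-channel by $Q(\mu\,\cdot)/\mu$, which has the same parameters; only these parameters enter the proofs. Let $q=(1-\eta/\chi)^{1/2}$, let $\bar x$ be the average of the $x_i$, and let $\xi_i=s_i-\nabla f(\bar x)$. For a horizon $T$, define
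\[
\|u\|_T^2=\sum_{t=0}^Tq^{-2t}\E\|u(t)\|^2,\qquad
\sP^2=\sum_{t=0}^Tq^{-2t}\E\sum_i\|p_i\|_{B_i}^2,\qquad
\sS^2=\sum_{t=0}^Tq^{-2t}\E\sum_i\|\xi_i\|_{B_i^{-1}}^2 ,
\]
where the summands are evaluated at time $t$. All such sums are finite, because \eqref{eq:alg} preserves finiteness of second moments. The symbol $\sK$ stands for a number, possibly different at each occurrence, that is bounded by a fixed polynomial in $\kappa/\eta$.

\begin{lemma}\label{lem:key}
There is an absolute constant $c_0\in(0,1/8]$ such that, under Assumptions \ref{as:W} and \ref{as:f} and either \eqref{eq:G} or \eqref{eq:U}, for every $T$,
\begin{align}
\sS&\le\tfrac14\sP+\sK\sqrt{\cE(0)},\label{eq:key1}\\
\|\Pi X\|_T+\|\Pi S\|_T+\|V_x\|_T+\|V_s\|_T&\le\sK\big(\sP+\sqrt{\cE(0)}\big).\label{eq:key2}
\end{align}
\end{lemma}

\subsubsection*{Sketch of the proof of Lemma \ref{lem:key}}
We split $X$ into the response to the Newton directions and the response to the compression errors. The first part is measured in the $\Gamma$-norm, where $\chi$ takes the place of $\kappa$. The second part has increments of size $\gamma\|E_x\|$. The gradient passes these increments to the $s$-channel with a factor $L$. They are compressed there, and the new error returns through the inverse Hessian with a factor $1/\mu$. This loop gives the last term in \eqref{eq:G}. Unbiased errors are martingale differences and partly cancel over time, which gives \eqref{eq:U}. The full proof is in Appendix \ref{app:key}.

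\begin{theorem}\label{thm:upper}
Under the hypotheses of Lemma \ref{lem:key}, for every initialization,
\[
\cE(t)\le M\Big(1-\frac\eta\chi\Big)^t\cE(0)\qquad\text{for all }t\ge0,
\]
where $M$ is bounded by a fixed polynomial in $\kappa/\eta$, independently of $n$ and $p$.
\end{theorem}
\begin{proof}
Let $\varphi=n(f(\bar x)-f(x^*))$ and $g=\nabla f(\bar x)$. We have $\Delta\bar x=-\frac\eta n\sum_ip_i$. By \eqref{eq:chi} and Jensen's inequality,
\[
\Delta\varphi\le-\eta\sum_ig^\top p_i+\frac{\chi\eta^2}2\sum_i\|p_i\|_{B_i}^2 .
\]
Expanding $\|s_i-g\|^2_{B_i^{-1}}$ gives $2g^\top p_i=\|g\|_{B_i^{-1}}^2+\|p_i\|_{B_i}^2-\|\xi_i\|_{B_i^{-1}}^2$. Since $f$ is $1$-strongly convex in the $\Gamma$-norm,
\[
\|g\|^2_{B_i^{-1}}\ge\chi^{-1}\|g\|^2_{\Gamma^{-1}}\ge2\varphi/(n\chi).
\]
As $\chi\eta\le1/2$, it follows that
\[
\varphi(t+1)\le q^2\varphi(t)-\frac\eta4\sum_i\|p_i\|_{B_i}^2+\frac\eta2\sum_i\|\xi_i\|_{B_i^{-1}}^2 .
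\]
Multiply by $q^{-2t}$, take expectations and sum over $t\le T$. By \eqref{eq:key1}, $\sS^2\le\sP^2/8+\sK\cE(0)$. Also $\varphi(0)\le\kappa\cE(0)$. Hence
\[
q^{-2T}\E\varphi(T+1)+\frac\eta8\sP^2\le\sK\cE(0).
\]
This bounds the optimality error, because $n\|\bar x-x^*\|^2\le2\varphi$. It also bounds $\sP$ uniformly in $T$, so \eqref{eq:key2} bounds the other four errors.
\end{proof}

We next show that this rate has the best possible order. Fix $\kappa\ge\chi\ge1$, numbers $\sigma,\delta\in(0,1]$, and a compressor type, either contractive or unbiased. An \emph{instance} consists of dimensions $n$ and $p$, a symmetric $W$ satisfying Assumption \ref{as:W}, functions satisfying \eqref{eq:chi} and Assumption \ref{as:f} with some $\mu>0$ and $L=\kappa\mu$, a compressor of the given type with parameter $\delta$, and an initialization. Call $\nu\in(0,1)$ \emph{attainable} if there are hyper-parameters $(\eta,\gamma,\alpha_x,\alpha_s)$ and $M<\infty$ such that
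\begin{equation}\label{eq:rate}
\cE(t)\le M(1-\nu)^t\cE(0)\qquad\text{for all instances and all }t.
\end{equation}
Let $\nu^*$ be the supremum of the attainable values.

\begin{theorem}\label{thm:exact}
Let $\theta=1/2$ for contractive compressors and $\theta=2/5$ for unbiased compressors. Then
\begin{equation}\label{eq:N}
\frac1{\nu^*}\asymp\cN:=\frac{\chi^2}{\delta\sigma}(1+\Psi)^\theta,\qquad\text{where}\quad\Psi=\frac{(1-\delta)\sigma\kappa}\chi .
\end{equation}
This order is attained by
\begin{equation}\label{eq:tune}
\alpha_x=\alpha_s=\frac1r,\qquad\gamma=\frac{c_0\delta}{2(1+\Psi)^\theta},\qquad\eta=\frac{c_0\gamma\sigma}\chi .
\end{equation}
The lower bound on $1/\nu^*$ uses only instances with $n=4$ and $p\le4$.
\end{theorem}
See Appendix \ref{app:exact} for the proof. For losses such as the logistic loss, $\chi$ may be large even though the local Hessians nearly agree at $x^*$. The following consequence, proved in Appendix \ref{app:local}, covers this situation.

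\begin{corollary}\label{cor:local}
Let Assumptions \ref{as:W} and \ref{as:f} hold, and let each $\nabla^2f_i$ be continuous at $x^*$. Suppose that $\Gamma_*\preceq\nabla^2f_i(x^*)\preceq\chi_*\Gamma_*$ for all $i$, with $\Gamma_*\succ0$ and $\chi_*\le\kappa$. Let \eqref{eq:G} or \eqref{eq:U} hold with $(2\kappa,2\chi_*)$ in place of $(\kappa,\chi)$. Then there are $R,M'>0$, independent of the initialization, such that with probability at least $1-M'\cE(0)$,
\[
\|X(t)-\one x^{*\top}\|^2\le R^2\Big(1-\frac\eta{4\chi_*}\Big)^t\qquad\text{for all }t\ge0.
\]
\end{corollary}

\begin{remark}[On the scope of the lower bound]
Theorem \ref{thm:exact} concerns the recursion \eqref{eq:alg} with constant hyper-parameters, not all distributed algorithms. For unbiased compression the hard compressor is ordinary rescaled random sparsification. For contractive compression it is constructed for the purpose, so a particular scheme such as Top-$k$ may do better. We do not claim that the powers of $\beta$ are sharp, and we have not optimized $c_0$.
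\end{remark}

\section{Comparisons and discussion}\label{sec:comp}
\subsubsection*{The earlier guarantee}
We use the auxiliary quantities of \cite[Theorem III.2]{DD}. Its conditions imply $\widehat\epsilon\ge2n\varepsilon_1\ge12\kappa^4\varepsilon_2$, and therefore $\eta\le\gamma\sigma/\kappa^3$. They also imply $\widehat\epsilon\ge\varepsilon_3\ge72C\|I-W\|_2^2\varepsilon_4/\sigma^2$, $1-c_x\le\delta$ and $\overline\tau_x\ge3/\delta$, and therefore $\gamma\le\delta\sigma/(\sqrt C\|I-W\|_2)$. The rate certified there is $1-\eta/(2\kappa)$. This gives the first row of Table \ref{tab:rates}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\hline
Result & Hessians & Compressor & Iterations per digit\\
\hline
\cite[Theorem III.2]{DD} & arbitrary & either type & certifies $\kappa^4/(\delta\sigma^2)$ at best\\
Theorem \ref{thm:exact} & arbitrary ($\chi=\kappa$) & either type & $\asymp\kappa^2/(\delta\sigma)$\\
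Theorem \ref{thm:exact} & $\chi\asymp1$ & contractive & $\asymp(1+\sigma\kappa)^{1/2}/(\delta\sigma)$\\
Theorem \ref{thm:exact} & $\chi\asymp1$ & unbiased & $\asymp(1+\sigma\kappa)^{2/5}/(\delta\sigma)$\\
\hline
\end{tabular}
\caption{Guarantees for CoNet-GIANT with symmetric $W$, $\|I-W\|_2\asymp1$ and $\delta\le1/2$.}
\label{tab:rates}
\end{table}

\subsubsection*{First-order methods}
Fix $\sigma$ and $\delta<1$. The bounds for LEAD and COLD grow linearly in $\kappa$ \cite{LEAD,COLD}. By \eqref{eq:N}, $\cN=o(\kappa)$ exactly when $\chi=o(\kappa^{1/3})$ for contractive compressors, and exactly when $\chi=o(\kappa^{3/8})$ for unbiased ones. Some similarity of the Hessians is therefore necessary for a worst-case advantage. With unbiased compression and $\chi=o(\kappa^{1/16})$, we even have $\cN=o(\sqrt\kappa)$. Methods that move in the span of past gradients need order $\sqrt\kappa$ iterations on a single high-dimensional quadratic \cite[\S2.1.4]{Nes}.

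\subsubsection*{When compression is free}
Compared with exact communication, the slowdown is of order $(1+\Psi)^\theta/\delta$. It is bounded if and only if $\delta\gtrsim1$ and $1-\delta\lesssim\chi/(\sigma\kappa)$. On a fixed network with similar Hessians, the relative mean-square error of the compressor must thus be $O(1/\kappa)$ for the uncompressed rate to be retained.

\section{Conclusion}
We determined the worst-case linear rate of CoNet-GIANT with symmetric weights up to an absolute constant. The rate is governed by the relative spread of the Hessians and by a feedback loop between the two compressed channels. That loop produces the exponents $1/2$ and $2/5$. The exact order for nonsymmetric weights is left open.

\appendices
\section{Proofs}\label{sec:proofs}
Two technical lemmas come first. They are followed by the proofs of Lemma \ref{lem:key}, Theorem \ref{thm:exact} and Corollary \ref{cor:local}.

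\subsection{Technical results}
Here and in Appendix \ref{app:key}, $\mu=1$ and $\nu=\eta/\chi=1-q^2$, and \eqref{eq:G} or \eqref{eq:U} holds. Under \eqref{eq:U} we have $\tau=\delta$. In both cases
\[
\gamma\le\tfrac18,\qquad\nu\le\tfrac12\min\{\gamma\sigma,\tau\},\qquad q\ge1-\nu .
\]
The constants hidden in $\lesssim$ do not depend on $c_0$. We write $\|u\|_{T,B}=\|uB^{1/2}\|_T$.

\begin{lemma}\label{lem:grad}
If $X-X'=Z_1+Z_2$, then
\begin{align*}
\|\nabla F(X)-\nabla F(X')\|_{\Gamma^{-1}}&\le\chi\|Z_1\|_\Gamma+\sqrt{\chi\kappa}\,\|Z_2\|,\\
\|\nabla F(X)-\nabla F(X')\|&\le\sqrt{\chi\kappa}\,\|Z_1\|_\Gamma+\kappa\|Z_2\|.
\end{align*}
\end{lemma}
\begin{proof}
Row $i$ of the difference is $A(x_i-x_i')$, where $A$ is an average of Hessians of $f_i$. Since $A\preceq\chi\Gamma$ and $A\preceq\kappa I$, every vector $u$ satisfies $\|Au\|^2_{\Gamma^{-1}}\le\chi\|u\|_A^2$, $\|Au\|^2\le\kappa\|u\|_A^2$ and $\|u\|_A^2\le\min\{\chi\|u\|_\Gamma^2,\kappa\|u\|^2\}$. Apply these to the rows of $Z_1$ and $Z_2$.
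\end{proof}

We use Young's convolution inequality in the following form. For $0\le\lambda<q$,
\begin{equation}\label{eq:young}
\big(\E\|y(t)\|^2\big)^{1/2}\le\sum_{k<t}\lambda^{t-1-k}\big(\E\|u(k)\|^2\big)^{1/2}\ \text{ for all }t
\quad\Longrightarrow\quad\|y\|_T\le\frac{\|u\|_T}{q-\lambda}.
\end{equation}
Put $\widetilde W=I-\Lambda$ and define the causal convolution operators
\[
(\cR u)(t)=\sum_{k=0}^{t-1}\widetilde W^{t-1-k}u(k),\qquad\cD=\Delta\cR=I-\cR\Lambda .
\]

\begin{lemma}\label{lem:net}
For every sequence $u$ of square-integrable random $n\times p$ matrices:
\begin{itemize}
\item[(a)] $\|\Pi\cR u\|_T\le2\|u\|_T/(\gamma\sigma)$;
\item[(b)] $\|\cR\Lambda u\|_T+\|\cD u\|_T\lesssim\beta\|u\|_T$;
\item[(c)] $\|\cD\Lambda u\|_T\lesssim\gamma\|u\|_T$;
\item[(d)] $\|\cR\Lambda u\|_T\le2\sqrt\gamma\,\|u\|_T$ if $u$ is a martingale difference sequence.
\end{itemize}
The same bounds hold in the norms $\|\cdot\|_{T,\Gamma}$ and $\|\cdot\|_{T,\Gamma^{-1}}$.
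\end{lemma}
\begin{proof}
The operators act on the left, so the last sentence follows from the rest. Part (a) follows from $\|\widetilde W\Pi\|_2\le1-\gamma\sigma$ and \eqref{eq:young}.

Let $\varrho(w)=\langle w,\Lambda w\rangle$. Since $\|W\|_2\le1$, we have $\|(I-W)w\|^2\le2\langle w,(I-W)w\rangle$, and likewise for $W^\top$. Thus
\[
\max\{\|\Lambda w\|^2,\|\Lambda^\top w\|^2\}\le2\gamma\varrho(w),\qquad\|\Lambda\|_2\le2\gamma .
\]
If $w=\Pi w$, then also $\varrho(w)\ge\gamma\sigma\|w\|^2\ge2\nu\|w\|^2$. For such $w$ and any matrix $u$,
\begin{align}
\|\widetilde Ww+\Lambda u\|^2&=\|w\|^2-2\varrho(w)+2\langle\Lambda^\top w,u\rangle+\|\Lambda(u-w)\|^2\notag\\
&\le\|w\|^2-2\varrho(w)+\big(\tfrac12\varrho(w)+4\gamma\|u\|^2\big)+\big(8\gamma^2\|u\|^2+4\gamma\varrho(w)\big)\notag\\
&\le q^2\|w\|^2-\tfrac12\varrho(w)+5\gamma\|u\|^2.\label{eq:energy}
\end{align}
Apply this to $w=\cR\Lambda u$, which satisfies $w(0)=0$ and $w=\Pi w$. Telescoping gives
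\[
\sum_{t\le T}q^{-2t}\E\varrho(w(t))\le10\gamma\|u\|_T^2 .
\]
Hence $\|w\|_T^2\le10\|u\|_T^2/\sigma$ and $\|\Lambda w\|_T^2\le20\gamma^2\|u\|_T^2$. The first bound gives (b) for nonsymmetric $W$. The second gives (c), since $\cD\Lambda u=\Lambda u-\Lambda w$.

If $W$ is symmetric, diagonalize $\Lambda$. Its nonzero eigenvalues $a$ lie in $[\gamma\sigma,2\gamma]$. By \eqref{eq:young}, the gain of $\cR\Lambda$ on the corresponding eigenspace is at most $a/(q-1+a)\le2$. This completes (b).

For (d), let $y=\Pi y$ and apply \eqref{eq:energy} with $u=0$ along the sequence $\widetilde W^ly$. This gives $\sum_{l\ge0}q^{-2(l+1)}\|\Lambda\widetilde W^ly\|^2\le4\gamma\|y\|^2$. By orthogonality of martingale differences,
\[
\E\|(\cR\Lambda u)(t)\|^2=\sum_{k<t}\E\|\Lambda\widetilde W^{t-1-k}\Pi u(k)\|^2 .
\]
Multiply by $q^{-2t}$ and sum over $t\le T$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}\label{app:key}
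Write $\sI$ for any term bounded by $\sK\sqrt{\cE(0)}$. The numbers $\chi$, $\beta$, $\sqrt C$, $1/\sigma$, $1/\gamma$ and $1/\tau$ are at most $\kappa/\eta$, and $\kappa^{-1}I\preceq\Gamma\preceq\kappa I$. Such factors, and changes of norm, can therefore be absorbed in $\sI$.

\subsection*{Step 1: Splitting the iterates}
Put $U_x=-\eta P$ and $U_s=\Delta\nabla F(X)$. Solving \eqref{eq:alg} gives
\begin{equation}\label{eq:split}
Z_j=Z_j^0+\cR U_j+N_j,\qquad\Delta Z_j=-\Lambda Z_j^0+\cD U_j-\cD\Lambda E_j,
\end{equation}
where $Z_j^0(t)=\widetilde W^tZ_j(0)$ and $N_j=-\cR\Lambda E_j$. Both $\|\Pi Z_j^0\|_T$ and $\|\Lambda Z_j^0\|_T$ are of the form $\sI$. Let $Y=X-N_x=Z_x^0-\eta\cR P$. As $B_i\succeq I$ and $B_i\succeq\Gamma$, both $\|P\|_T$ and $\|P\|_{T,\Gamma}$ are at most $\sP$. Lemma \ref{lem:net} yields
\begin{equation}\label{eq:Y}
\|\Pi Y\|_{T,\Gamma}\lesssim\frac\eta{\gamma\sigma}\sP+\sI,\qquad\|\Delta Y\|_{T,\Gamma}\lesssim\beta\eta\sP+\sI .
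\end{equation}
Applying Lemma \ref{lem:grad} to $\Delta X=\Delta Y-\cD\Lambda E_x$, we obtain
\begin{equation}\label{eq:inputs}
\|U_x\|_T\le\eta\sP,\qquad\|U_s\|_T\lesssim\sqrt{\chi\kappa}\,\beta\eta\sP+\kappa\gamma\|E_x\|_T+\sI .
\end{equation}

\subsection*{Step 2: The tracking error}
Let $\Xi$ have rows $\xi_i$, and let $\Phi=\nabla F(X)-\nabla F(Y)$. Since $\Phi(0)=0$, we have $\cR\Delta\Phi=\cD\Phi$. Moreover $J\cD=J$, $JY=JX$ and $JS=J\nabla F(X)$. Adding $J\Xi=J(\nabla F(X)-\nabla F(JY))$ and $\Pi\Xi=\Pi S$ gives
\[
\Xi=\Pi Z_s^0+J\big(\nabla F(Y)-\nabla F(JY)\big)+\Pi\cR\Delta\nabla F(Y)+\cD\Phi+N_s .
\]
Use $B_i^{-1}\preceq\Gamma^{-1}$ on the three middle terms and $B_i^{-1}\preceq I$ on the other two. Lemmas \ref{lem:grad} and \ref{lem:net}, followed by \eqref{eq:Y}, give
\begin{align}
\sS&\lesssim\chi\|\Pi Y\|_{T,\Gamma}+\frac\chi{\gamma\sigma}\|\Delta Y\|_{T,\Gamma}+\beta\sqrt{\chi\kappa}\,\|N_x\|_T+\|N_s\|_T+\sI\notag\\
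&\lesssim\ell_1\sP+\beta\sqrt{\chi\kappa}\,\|N_x\|_T+\|N_s\|_T+\sI,\qquad\ell_1:=\frac{\beta\chi\eta}{\gamma\sigma}.\label{eq:track}
\end{align}

\subsection*{Step 3: Errors of a general compressor}
Write $v-\alpha_jQ(v)=(1-\alpha_jr)v+\alpha_jr(v-Q(v)/r)$. By convexity, $\E\|v-\alpha_jQ(v)\|^2\le(1-\tau)\|v\|^2$. The innovation satisfies
\[
V_j(t+1)=V_j(t)-\alpha_jQ(V_j(t))+\Delta Z_j(t),
\]
and $q-\sqrt{1-\tau}\ge\tau/4$. Minkowski's inequality, \eqref{eq:young}, \eqref{eq:split} and Lemma \ref{lem:net} therefore give
\begin{equation}\label{eq:V}
\|V_j\|_T\lesssim\tau^{-1}\big(\beta\|U_j\|_T+\gamma\|E_j\|_T\big)+\sI .
\end{equation}
This holds under both \eqref{eq:G} and \eqref{eq:U}.

Assume \eqref{eq:G} and put $G=\sqrt C/\tau$, so that $G\gamma\le c_0$. Since $\|E_j\|_T\le\sqrt C\|V_j\|_T$, for small $c_0$ we obtain $\|E_j\|_T\lesssim\beta G\|U_j\|_T+\sI$. By \eqref{eq:inputs},
\[
\|E_x\|_T\lesssim\beta G\eta\sP+\sI,\qquad\|E_s\|_T\lesssim\beta^2\eta\big(G\sqrt{\chi\kappa}+G^2\kappa\gamma\big)\sP+\sI .
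\]
Lemma \ref{lem:net}(b) gives $\|N_j\|_T\lesssim\beta\|E_j\|_T$. Hence \eqref{eq:track} becomes
\begin{equation}\label{eq:gain}
\sS\lesssim(\ell_1+\ell_2+\ell_3)\sP+\sI,
\end{equation}
with $\ell_2=\beta^3G\eta\sqrt{\chi\kappa}$ and $\ell_3=\beta^3G^2\kappa\gamma\eta$. Note that $\ell_2^2=\beta^2\sigma\,\ell_1\ell_3\le\ell_1\ell_3$.

\subsection*{Step 4: Errors of an unbiased compressor}
Assume \eqref{eq:U}. Then $E_x$ and $E_s$ are martingale difference sequences. Let $(\cK u)(t)=\sum_{k<t}(1-\delta)^{t-1-k}u(k)$. The recursion $V_j(t+1)=(1-\delta)V_j(t)-\delta E_j(t)+\Delta Z_j(t)$ gives
\[
\|E_j\|_T\le\sqrt C\|V_j\|_T\le\sqrt C\|\cK\Delta Z_j\|_T+\sqrt C\,\delta\|\cK E_j\|_T+\sI .
\]
By orthogonality,
\[
\|\cK E_j\|_T^2\le\frac{\|E_j\|_T^2}{q^2-(1-\delta)^2}\le\frac{\|E_j\|_T^2}{\delta(3/2-\delta)} .
\]
Since $C\delta=1-\delta$, this gives $C\delta^2\|\cK E_j\|_T^2\le\frac23\|E_j\|_T^2$, so that term can be absorbed on the left. The scalar convolution $\cK$ commutes with $\cD$ and $\Lambda$. By \eqref{eq:split} and Lemma \ref{lem:net},
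\[
\|E_j\|_T\lesssim\beta\sqrt C\|\cK U_j\|_T+\gamma\sqrt{C/\delta}\,\|E_j\|_T+\sI .
\]
Here $\gamma\sqrt{C/\delta}\le\gamma/\delta\le c_0$. For small $c_0$, using \eqref{eq:young} for the second bound, we conclude that
\begin{equation}\label{eq:Eunb}
\|E_j\|_T\lesssim\beta\sqrt C\|\cK U_j\|_T+\sI,\qquad\|E_x\|_T\lesssim\frac{\beta\sqrt C\eta}\delta\sP+\sI .
\end{equation}

It remains to bound $\cK U_s$. The gradient is nonlinear, so we apply orthogonality to its argument. Let $(\Sigma_ku)(t)=\sum_{l=1}^{\min\{k,t\}}u(t-l)$. Then
\[
\cK=\sum_{k\ge1}\delta(1-\delta)^{k-1}\Sigma_k,\qquad(\Sigma_kU_s)(t)=\nabla F(X(t))-\nabla F\big(X(\max\{t-k,0\})\big).
\]
The two arguments of $\nabla F$ differ by $\Sigma_k\Delta Y-\cD\Lambda\Sigma_kE_x$. The gain of $\Sigma_k$ is at most $kq^{-k}$ in general, and at most $\sqrt k\,q^{-k}$ on martingale differences. Lemmas \ref{lem:grad} and \ref{lem:net}(c) give
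\[
\|\Sigma_kU_s\|_T\lesssim q^{-k}\big(k\sqrt{\chi\kappa}\,\|\Delta Y\|_{T,\Gamma}+\sqrt k\,\kappa\gamma\|E_x\|_T\big).
\]
The weights $\pi_k=\delta(1-\delta)^{k-1}q^{-k}$ satisfy $\sum\pi_k\le2$ and $\sum k\pi_k\le4/\delta$, because $q-1+\delta\ge\delta/2$. By the Cauchy--Schwarz inequality, $\sum\sqrt k\,\pi_k\le\sqrt{8/\delta}$. Thus
\[
\|\cK U_s\|_T\lesssim\frac{\sqrt{\chi\kappa}\,\beta\eta}\delta\sP+\frac{\kappa\gamma}{\sqrt\delta}\|E_x\|_T+\sI .
\]
Insert this in \eqref{eq:Eunb}, and use $\|N_j\|_T\le2\sqrt\gamma\|E_j\|_T$ from Lemma \ref{lem:net}(d) in \eqref{eq:track}. We obtain \eqref{eq:gain} again, now with
\[
\ell_2=\frac{\beta^2\eta\sqrt{C\gamma\chi\kappa}}\delta,\qquad\ell_3=\beta^2C\kappa\eta\Big(\frac\gamma\delta\Big)^{3/2}.
\]
Here $\ell_2^2=\beta\sigma\sqrt{\gamma/\delta}\,\ell_1\ell_3\le\ell_1\ell_3$.

\subsection*{Step 5: Closing the loop}
In both cases the condition on $\eta$ says that $\ell_1,\ell_3\le c_0$. Hence $\ell_2\le c_0$ too, and \eqref{eq:gain} gives \eqref{eq:key1} for a small absolute $c_0$.

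Steps 3 and 4 also bound $\|E_j\|_T$ and $\|N_j\|_T$ by $\sK\sP+\sI$. The same bound follows for $V_j$ from \eqref{eq:V} and \eqref{eq:inputs}, for $\Pi X=\Pi Y+N_x$ from \eqref{eq:Y}, and for $\Pi S$ from $\|\Pi S\|_T\le\|\Xi\|_T\le\sqrt\kappa\,\sS$. This proves \eqref{eq:key2}.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:exact}}\label{app:exact}
With the choice \eqref{eq:tune} we have $\beta=1$ and $\tau=\delta$. The last constraint on $\eta$, in \eqref{eq:G} for the contractive type and in \eqref{eq:U} for the unbiased type, reduces to $(\gamma/\delta)^{1/\theta}\Psi\le1$. This holds, as do the other constraints. By Theorem \ref{thm:upper}, $\eta/\chi=c_0^2/(2\cN)$ is attainable.

For the converse, fix arbitrary hyper-parameters for which \eqref{eq:rate} holds with some $\nu\in(0,1)$. We show that $\nu\lesssim1/\cN$.

\subsection*{Step 1: Test problems}
For $\lambda\in[\sigma,1]$, take
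\[
W=W_\lambda\otimes W_\sigma,\qquad W_\lambda=\begin{pmatrix}1-\lambda/2&\lambda/2\\\lambda/2&1-\lambda/2\end{pmatrix}.
\]
Then $\|W-J\|_2=1-\sigma$. The vector $\mathbf w=\frac12(1,1,-1,-1)^\top$ is an eigenvector of $\Lambda$ with eigenvalue $a=\gamma\lambda$.

A \emph{model} is the recursion \eqref{eq:alg} with $\nabla f_i(x)$ replaced by $A_ix+d_i$ and the Hessian replaced by a constant $B_i$, where $\sum_id_i=0$ and $x^*=0$. By the choice of the $d_i$, any state with $\sum_i(s_i-A_ix_i)=0$ can serve as the initial state. We use two kinds of models, both with $\mu=1$ and $L=\kappa$.
\begin{itemize}
\item[$\circ$] In a \emph{quadratic model}, $A_i=B_i=A$ for a matrix $A$ with $I\preceq A\preceq\kappa I$. This is an instance, with $\Gamma=A$.
\item[$\circ$] In a \emph{scalar model}, $A_i$ and $B_i$ are numbers in $(1,\chi)$ that act as multiples of the identity. If $\chi=1$, we take $A_i=B_i=1$, which is a quadratic model.
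\end{itemize}

Scalar models also obey \eqref{eq:rate}, provided the compressor has finitely many outcomes for each input. To see this, let $\chi>1$ and fix $T$. Let $\mathcal Y$ be the finite set consisting of $0$ and all coordinates of all possible $x_i(t)$ with $t\le T$. Choose an even continuous function $\psi_i$ with integral zero, with $\psi_i(0)=B_i-A_i$ and with values in $[1-A_i,\chi-A_i]$. A narrow spike balanced by two shallow lobes will do, since $0$ is interior to this interval. Make its support so short that its translates by $\mathcal Y$ lie in disjoint intervals. Define
\[
h_i''=A_i+\sum_{y\in\mathcal Y}\psi_i(\cdot-y),\qquad h_i(0)=h_i'(0)=0,\qquad f_i(x)=\sum_{k=1}^ph_i(x_k)+d_i^\top x .
\]
Then $1\le h_i''\le\chi$, and $h_i'(y)=A_iy$ and $h_i''(y)=B_i$ on $\mathcal Y$. These functions form an instance, with $\Gamma=I$ and $x^*=0$, whose run coincides with the model up to time $T$. Since $M$ does not depend on the instance, the claim follows.

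A model remains admissible when all $A_i,B_i,d_i$ are multiplied by one positive constant, because $\mu$ is arbitrary.

Call a model \emph{homogeneous} if $A_i=A$ and $B_i=B$ for all $i$. Then $\eta B^{-1}=\eta'A^{-1}$ for a number $\eta'$. In a quadratic model $\eta'=\eta$. In a scalar model $\eta'$ can be any point of the interval $\mathcal H=\{\eta\}\cup(\eta/\chi,\eta\chi)$. The components along $\mathbf w$ satisfy
\begin{equation}\label{eq:mode}
\begin{aligned}
\Delta x&=-a(x+e_x)-\eta'A^{-1}s,&\qquad\Delta v_x&=\Delta x-\alpha_x(v_x+e_x),\\
\Delta s&=-a(s+e_s)+A\Delta x,&\Delta v_s&=\Delta s-\alpha_s(v_s+e_s).
\end{aligned}
\end{equation}
Replace $\Delta$ by a complex number $z$, which corresponds to sequences proportional to $(1+z)^t$. Eliminating $x$ and $s$ gives
\begin{equation}\label{eq:transfer}
(z+\alpha_x)v_x=-(\alpha_x+m)e_x+bA^{-1}e_s,\qquad(z+\alpha_s)v_s=-(\alpha_s+m)e_s-cAe_x,
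\end{equation}
where
\[
D=(z+a)^2+\eta'z,\qquad m=\frac{az(z+a)}D,\qquad b=\frac{\eta'az}D,\qquad c=\frac{az^2}D .
\]
Finally, put
\[
\tilde a=\frac{a^2}{a+\eta'},\qquad\tilde\gamma=\min\{\gamma,\delta\},\qquad\tilde\eta=\frac{\eta\gamma^2}{(\gamma+\eta)^2}\ge\frac14\min\Big\{\eta,\frac{\gamma^2}\eta\Big\}.
\]

\subsection*{Step 2: Constraints from exact communication}
The identity is a compressor of both types. With it, suppose that the $(X,S)$-recursion of a model has a solution $(1+z)^t(X,S)$ with $z\ne0$ and $X\ne0$. The conserved quantity $\sum_i(s_i-A_ix_i)$ must vanish, so the real and imaginary parts are runs of the model. By \eqref{eq:rate}, $|1+z|^2\le1-\nu$, and in particular $\nu\le2|z|$.

In a homogeneous scalar model, the consensus direction gives $z=-\eta'$, and the direction $\mathbf w$ gives the roots of $D$. These roots are real and negative, with sum $-(2a+\eta')$ and product $a^2$. One of them therefore has modulus at most $2\tilde a$. Taking $\lambda=\sigma$ and letting $\eta'$ tend to the ends of $\mathcal H$, we get
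\begin{equation}\label{eq:slow}
\nu\le\frac{2\eta}\chi,\qquad\nu\le\frac{4\gamma^2\sigma^2}{\gamma\sigma+\eta\chi},\qquad\text{and hence}\quad\nu\lesssim\frac{\tilde\eta}\chi .
\end{equation}
We also record that, for all $\lambda$ and $\eta'\in\mathcal H$, the roots of $D$ satisfy $|1+z|<1$.

We claim that
\begin{equation}\label{eq:gap}
\nu\lesssim\gamma\sigma/\chi^2 .
\end{equation}
For $\chi\le64$ this follows from \eqref{eq:slow}. Otherwise let $a=\gamma\sigma$. Give agents 1 and 2 the numbers $(A,B)\in(1,\chi/64)^2$, and give agents 3 and 4 the numbers $(64A,64B)$. Then $\eta'=\eta A/B$ ranges over $(64\eta/\chi,\eta\chi/64)$. On the span of $\one/2$ and $\mathbf w$, eliminating $S$ gives
\[
(\mathbf M\mathbf B\mathbf M+\eta'z\mathbf B)X=0,\qquad\mathbf M=\begin{pmatrix}z&0\\0&z+a\end{pmatrix},\quad\mathbf B=\begin{pmatrix}1&-\varsigma\\-\varsigma&1\end{pmatrix},\quad\varsigma=\frac{63}{65}.
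\]
The determinant is $z\big[(1-\varsigma^2)z(z+a+\eta')^2+\eta'a^2\big]$. If $\eta'=a/2$, the bracket is proportional to
\[
z^3+3az^2+\tfrac94a^2z+\tfrac{4225}{512}a^3 .
\]
Since $4225/512>27/4$, the Routh--Hurwitz criterion gives a nonzero root with $\operatorname{Re}z\ge0$. Such a root has $|1+z|>1$, which is impossible. So $a/2$ is outside the range of $\eta'$; that is, $\eta\le32a/\chi$ or $\eta\ge a\chi/128$. In either case \eqref{eq:slow} gives \eqref{eq:gap}.

\subsection*{Step 3: Reduction to two loop conditions}
It suffices to prove
\begin{align}
\tilde a&\lesssim\delta\qquad\text{for }a=\gamma\text{ and all }\eta'\in\mathcal H,\label{eq:self}\\
(1-\delta)\kappa\,\frac{\tilde\eta}\delta\Big(\frac{\tilde\gamma}\delta\Big)^{1/\theta-1}&\lesssim1\qquad\text{if }\kappa\ge2.\label{eq:cross}
\end{align}
Indeed, \eqref{eq:self} gives $\gamma^2\lesssim\delta(\gamma+\eta/\chi)$. So either $\gamma\lesssim\delta$, or $\gamma^2/\eta\lesssim\delta/\chi$. In the second case \eqref{eq:slow} gives $\nu\lesssim\delta\sigma/\chi^2$. Together with \eqref{eq:gap}, both cases yield $\nu\lesssim\tilde\gamma\sigma/\chi^2$.

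Put $y=\nu\chi^2/(\delta\sigma)$. Then $y\lesssim\tilde\gamma/\delta\le1$, and $y\sigma/\chi\lesssim\tilde\eta/\delta$ by \eqref{eq:slow}. If $\kappa\ge2$, \eqref{eq:cross} now gives $\Psi y^{1/\theta}\lesssim1$. If $\kappa<2$, then $\Psi<2$. Thus $y\lesssim(1+\Psi)^{-\theta}$, which is the assertion $\nu\lesssim1/\cN$.

Both conditions are trivial for $\delta=1$, so assume $\delta<1$. From now on $|1+z|=1$, and $\omega=|z|\in(0,2]$. For $\alpha\in(0,1]$ we have
\[
z^2=-\omega^2(1+z),\qquad\max\{\alpha,\omega/2\}\le|z+\alpha|\le2 .
\]
A direct computation gives $m-z=\omega^2(1+z)(z+a+\eta')/D$. Suppose that $\omega\le\tilde a/20$. Then $1+z$ and $(z+a+\eta')/(a+\eta')$ are within $0.05$ of $1$, and $D/a^2$ is within $0.15$ of $1$. Therefore
\begin{equation}\label{eq:low}
|D|\le2a^2\quad\text{and}\quad\Big|m-z-\frac{\omega^2}{\tilde a}\Big|\le0.3\,\frac{\omega^2}{\tilde a}\qquad\text{for }\omega\le\frac{\tilde a}{20}.
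\end{equation}
For $a=\gamma$ and $\eta'=\eta$ we have $|D|\le\overline D(\omega):=(\omega+\gamma)^2+\eta\omega$. Once \eqref{eq:self} is known, $\gamma^2\lesssim\tilde\gamma(\gamma+\eta)$, and hence
\begin{equation}\label{eq:Dbar}
\overline D(\tilde\gamma)\lesssim\tilde\gamma(\gamma+\eta),\qquad\overline D(\delta)\lesssim\delta(\delta+\gamma+\eta)\lesssim\frac{\delta^2(\gamma+\eta)}{\tilde\gamma}.
\end{equation}

\subsection*{Step 4: Unbiased compressors}
Let $p=2$. Let $Q$ act independently on the coordinates, multiplying each by $1/\delta$ with probability $\delta$ and by $0$ otherwise. This compressor is unbiased with $C=1/\delta-1$. Consider a homogeneous model in which $\mathbf u_\pm=(1,\pm1)^\top/\sqrt2$ are eigenvectors of $A$, and start it with $V_x(0),V_s(0)\ne0$. By \eqref{eq:rate},
\[
\Upsilon_j:=\sum_{t\ge0}\E\|V_j(t)\|^2\in(0,\infty).
\]

Fix $\mathbf u\in\{\mathbf u_+,\mathbf u_-\}$, with eigenvalue $h$. The variables $\mathbf w^\top E_j(t)\mathbf u$ are centered and uncorrelated over $j$ and $t$. Their variances are $\frac C8\E\|V_j(t)\|^2$, because every entry of $\mathbf w\mathbf u^\top$ has square $1/8$. By \eqref{eq:mode}, $\mathbf w^\top V_j\mathbf u$ is a deterministic sequence plus causal convolutions of these variables. The transfer functions are those of \eqref{eq:transfer}, and they are stable by Step 2. Let $[\![g]\!]$ denote the mean of $|g|^2$ over the circle $|1+z|=1$. Summing the variances over $t$ and using Parseval's identity, we obtain
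\begin{equation}\label{eq:ms}
\Upsilon_x\ge\frac C8\Big[\!\!\Big[\frac{\alpha_x+m}{z+\alpha_x}\Big]\!\!\Big]\Upsilon_x,\qquad
\Upsilon_x\ge\frac C{8h^2}\Big[\!\!\Big[\frac b{z+\alpha_x}\Big]\!\!\Big]\Upsilon_s,\qquad
\Upsilon_s\ge\frac{Ch^2}8\Big[\!\!\Big[\frac c{z+\alpha_s}\Big]\!\!\Big]\Upsilon_x .
\end{equation}
For $0<\omega_0\le1$, the part of the circle where $\omega\in[\omega_0/2,\omega_0]$ has length at least $\omega_0$.

First take a scalar model. For $\omega\le\tilde a/20$, \eqref{eq:low} gives $|m-z|/|z+\alpha_x|\le2.6\,\omega/\tilde a\le1/2$. Hence $|(\alpha_x+m)/(z+\alpha_x)|\ge1/2$ there. The first inequality in \eqref{eq:ms} yields $C\tilde a\lesssim1$. Since $\tilde a\le1$ and $\delta=1/(1+C)$, this proves \eqref{eq:self}.

Next take the quadratic model with $a=\gamma$, $A\mathbf u_+=\mathbf u_+$ and $A\mathbf u_-=\kappa\mathbf u_-$. Recall that $\alpha_j\le1/r=\delta$, so $|z+\alpha_j|\le2\delta$ whenever $\omega\le\delta$. Integrate over $\omega\in[\tilde\gamma/2,\tilde\gamma]$ and over $\omega\in[\delta/2,\delta]$, respectively, and use \eqref{eq:Dbar}:
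\[
\Big[\!\!\Big[\frac b{z+\alpha_x}\Big]\!\!\Big]\gtrsim\frac{\eta^2\gamma^2\tilde\gamma}{\delta^2(\gamma+\eta)^2},\qquad
\Big[\!\!\Big[\frac c{z+\alpha_s}\Big]\!\!\Big]\gtrsim\frac{\gamma^2\tilde\gamma^2}{\delta(\gamma+\eta)^2}.
\]
Multiply the second inequality in \eqref{eq:ms}, with $h=1$, by the third, with $h=\kappa$. The result is $C^2\kappa^2\tilde\eta^2(\tilde\gamma/\delta)^3\lesssim1$. As $C=(1-\delta)/\delta$, this is \eqref{eq:cross} with $\theta=2/5$.

\subsection*{Step 5: Non-decaying orbits of contractive compressors}
Let $\varepsilon=\sqrt{1-\delta}$ and
\begin{equation}\label{eq:Omega}
\Omega_j:=|z+\alpha_j|-\varepsilon|\alpha_j+m|\le\delta|z+\alpha_j|+|m-z| .
\end{equation}
Identify $\R^{2k}$ with $\mathbb C^k$, and consider a homogeneous model in which $A$ is real and diagonal on $\mathbb C^k$. We claim that \eqref{eq:transfer} has no solution with
\begin{equation}\label{eq:orbit}
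(e_x,e_s)\ne0,\qquad\|e_x\|\le\varepsilon\|v_x\|,\qquad\|e_s\|\le\varepsilon\|v_s\| .
\end{equation}

Suppose that it has one. Since $D\ne0$, it extends to a solution of \eqref{eq:mode} proportional to $(1+z)^t$. Multiplying the model by a positive constant rescales $s,v_s,e_s$ and leaves $x,v_x,e_x$ unchanged. So we may assume that $\|v_x\|\ne\|v_s\|$. Define
\[
Q(\zeta v_j)=\zeta(v_j+e_j)\quad\text{for }|\zeta|=1\text{ and }j\in\{x,s\},\qquad Q(v)=v\quad\text{otherwise}.
\]
This is a well-defined deterministic contractive compressor. Let agents 1 and 2 have the state $(1+z)^t(x,s,v_x,v_s)$ at time $t$, and let agents 3 and 4 have its negative. This is a run of the model along which $\cE(t)$ is constant and positive. It contradicts \eqref{eq:rate}, which proves the claim.

Take $k=1$ and a scalar model. If $\Omega_j\le0$, then setting $e_j=1$ and the other error to $0$ satisfies \eqref{eq:orbit}. Hence
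\begin{equation}\label{eq:pos}
\Omega_x,\Omega_s>0\qquad\text{for all }\lambda\in[\sigma,1],\ \eta'\in\mathcal H\text{ and }\omega\in(0,2].
\end{equation}

Now let $\kappa\ge2$ and $k=2$, and take the quadratic model with $A=\operatorname{diag}(1,\kappa)$. We show that
\begin{equation}\label{eq:loop}
(1-\delta)\kappa|bc|<16\,\Omega_x\Omega_s .
\end{equation}
Write $\alpha_j+m=\varpi_j|\alpha_j+m|$ with $|\varpi_j|=1$. Let $u_x=(1,1)^\top/\sqrt2$ and $u_s=(1,e^{\mathrm i\phi})^\top/\sqrt2$. Put $g_x=u_x^*A^{-1}u_s$ and $g_s=u_s^*Au_x$, where the star denotes the conjugate transpose. Then
\[
g_xg_s=\frac\kappa4e^{-\mathrm i\phi}\big(1+e^{\mathrm i\phi}/\kappa\big)^2 .
\]
This number has modulus at least $\kappa/16$ and winds once around $0$ as $\phi$ varies. Choose $\phi$ so that $-bcg_xg_s/(\varpi_x\varpi_s)$ is real and positive. If \eqref{eq:loop} fails, this positive number equals $y_xy_s$ for some reals $y_j\ge\Omega_j/\varepsilon$. The linear system
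\[
bg_x\rho_s=-\varpi_xy_x\rho_x,\qquad cg_s\rho_x=\varpi_sy_s\rho_s
\]
then has a solution $(\rho_x,\rho_s)\ne0$. Set $e_j=\rho_ju_j$, and define $v_j$ by \eqref{eq:transfer}. Taking inner products with $u_j$ gives
\[
|z+\alpha_j|\,\|v_j\|\ge\big(|\alpha_j+m|+y_j\big)|\rho_j|\ge|z+\alpha_j|\,\|e_j\|/\varepsilon .
\]
This is \eqref{eq:orbit}, which is impossible. Hence \eqref{eq:loop} holds.

\subsection*{Step 6: Completion of the contractive case}
If $800\delta\ge1$, then \eqref{eq:self} is trivial. Suppose that $800\delta<1$, and take $\omega=\min\{\alpha_j,\tilde a\}/20$. By \eqref{eq:low} and $|z|\le\alpha_j/20$,
\[
\operatorname{Re}\frac{\alpha_j+m}{z+\alpha_j}=1+\operatorname{Re}\frac{m-z}{z+\alpha_j}\ge1+\frac{\omega^2}{2\alpha_j\tilde a}=1+\frac1{800}\min\Big\{\frac{\alpha_j}{\tilde a},\frac{\tilde a}{\alpha_j}\Big\}.
\]
By \eqref{eq:pos}, the left side is less than $1/\varepsilon\le1+\delta$. So the minimum is below $800\delta<1$, and in particular $\tilde a\ne\alpha_j$. The set of pairs $(\lambda,\eta')$ is connected, and $\tilde a$ is continuous on it. For each $j$, therefore, either $\tilde a\le800\delta\alpha_j$ on the whole set, or $\alpha_j\le800\delta\tilde a$ on the whole set. The first alternative, for either $j$, implies \eqref{eq:self}. For every $\delta$ we are thus in one of two cases.

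\emph{Case 1: \eqref{eq:self} holds.} Take $a=\gamma$, $\eta'=\eta$ and $\omega=\tilde\gamma$. Since $|Dm|\le\omega\overline D(\omega)$, \eqref{eq:Omega} and \eqref{eq:Dbar} give
\[
|D|\,\Omega_j\le(2\delta+2\omega)\overline D(\omega)\lesssim\delta\tilde\gamma(\gamma+\eta).
\]
Also $|D|^2|bc|=\eta\gamma^2\tilde\gamma^3$. For $\kappa\ge2$, \eqref{eq:loop} becomes $(1-\delta)\kappa\tilde\eta\tilde\gamma\lesssim\delta^2$. This is \eqref{eq:cross} with $\theta=1/2$, and Step 3 applies.

\emph{Case 2: $800\delta<1$, and $\alpha_x,\alpha_s\le800\delta\tilde a$ for all $(\lambda,\eta')$.} Here we bound $\nu$ directly. Note that $\cN\le2\kappa\chi/(\delta\sigma)$. Take $a=\gamma\sigma$ and $\eta'=\eta$.

Run the identity compressor from $X=S=0$ with $V_x(0)\ne0$. Then $V_x(t)=(1-\alpha_x)^tV_x(0)$, so $\nu\le2\alpha_x\lesssim\delta\sigma$. This suffices when $\kappa$ is bounded by an absolute constant.

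Otherwise take $\omega=\delta\tilde a/20$. By \eqref{eq:low} and \eqref{eq:Omega},
\[
\Omega_j\lesssim\delta^2\tilde a,\qquad|bc|\gtrsim\eta\delta^3\tilde a^3/a^2 .
\]
Now \eqref{eq:loop} gives $\kappa\eta/(a+\eta)\lesssim\delta$. When $\kappa$ exceeds a suitable absolute constant, this forces $\eta\le a$, and then $\eta\lesssim\delta\sigma/\kappa$. By \eqref{eq:slow}, $\nu\lesssim\delta\sigma/(\kappa\chi)\lesssim1/\cN$.\hfill$\square$

\subsection{Proof of Corollary \ref{cor:local}}\label{app:local}
Let $g_i$ be the second-order Taylor polynomial of $f_i$ at $x^*$. Let $\psi$ be a smooth function that equals $1$ on the ball of radius $2$ and vanishes outside the ball of radius $3$. Put
\[
\tilde f_i(x)=g_i(x)+\psi\Big(\frac{x-x^*}R\Big)\big(f_i(x)-g_i(x)\big).
\]
Within distance $3R$ of $x^*$, the function $f_i-g_i$, its gradient and its Hessian are $o(R^2)$, $o(R)$ and $o(1)$ as $R\to0$. For small $R$, therefore,
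\[
2^{-1/2}\nabla^2f_i(x^*)\preceq\nabla^2\tilde f_i(x)\preceq2^{1/2}\nabla^2f_i(x^*)\qquad\text{for all }x.
\]
The modified problem has the minimizer $x^*$ and the parameters $(2\kappa,2\chi_*)$. Theorem \ref{thm:upper} applies to it with $\nu=\eta/(2\chi_*)$ and some $M\ge1$. Set $M'=2M/(\nu R^2)$.

If $\cE(0)>R^2$, the assertion is vacuous. Otherwise the two problems have the same initial state, and the initial error of the modified problem is at most $\cE(0)$. By Markov's inequality and a union bound, its iterates violate the asserted bound at some time with probability at most
\[
\frac{M\cE(0)}{R^2}\sum_{t\ge0}\Big(\frac{1-\nu}{1-\nu/2}\Big)^t\le M'\cE(0).
\]
On the complementary event every $x_i(t)$ stays within distance $R$ of $x^*$, where $f_i$ and $\tilde f_i$ have the same derivatives. Driven by the same compressor randomness, the two runs then coincide.\hfill$\square$

\end{document}
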